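# Decoy Reward Design for Markov Decision Processes: An ETH-Tight Trade-off Between Spare Budget, Accuracy, and Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A *leader* distributes a reward budget over $K\ge2$ decoy states of a discounted Markov decision process and is paid for the visits of a *follower* to those states. An optimal allocation can be made robust when part of the budget is spare, but existing methods for finding one rely on mixed-integer programming. We determine how the running time of the problem depends on the spare budget. Suppose the leader may exceed a benchmark budget by a factor $1+\sigma$ and must attain its optimal payoff within a factor $1+\varepsilon$, however the follower breaks ties. Let $k=\lceil K/(\sigma\varepsilon)\rceil$. We show that it suffices to evaluate $N=\binom{K+k-1}{k}$ fixed allocations. Under the Exponential Time Hypothesis (ETH), a running time of $N^{o(1)}$ times a polynomial is impossible along every efficiently computable parameter sequence in which $\log N$ grows linearly and $\log K$ sublinearly. When $\sigma\varepsilon\to0$, a second algorithm solves $(\sigma\varepsilon)^{-(1+o(1))(K-1)/2}$ convex programs, and the constant in this exponent is optimal under the Strong ETH. Polynomial time is achievable when $\sigma\varepsilon=\Omega(K)$ and, under ETH, is not when $\sigma\varepsilon=o(K)$. Without spare budget, approximation within any constant factor is NP-hard with two decoys.

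## 1 Introduction and Background

In reward design, a leader changes the rewards of a follower so that the follower's self-interested behavior serves the leader. A standard application is network defense. The follower is an attacker who plans on a probabilistic attack graph, which is a Markov decision process (MDP). The leader is a defender who has installed $K$ decoys and has a limited budget for making them attractive. She wants the attacker to end up at the decoys (Ma et al., 2023a,b).

An optimal allocation of the budget may leave the follower indifferent between policies that the leader values very differently. Wu et al. (2024) addressed this sensitivity with *optimal interior-point allocations*, which tolerate adverse tie-breaking, errors in the perceived reward, and bounded rationality. They showed that such an allocation exists exactly when the optimal payoff can be reached without spending the whole budget. They compute one from a mixed-integer linear program (MILP), and report that a single step of this computation can take minutes on a $6\times6$ grid with two decoys.

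This leaves open whether the MILP is needed. The known hardness results for reward design let the leader modify many rewards and hold an arbitrary objective, so they do not settle the decoy problem. The known approximation schemes for budgeted reward shaping require tree-shaped or deterministic MDPs (Ben-Porat et al., 2024). We show that spare budget, which decides whether a robust optimum exists, also controls the cost of approximating it on general MDPs.

**Main results.** The leader's payoff is the expected discounted number of visits to the decoys. She may spend $(1+\sigma)C$ and must obtain a fraction $1/(1+\varepsilon)$ of the optimal payoff for budget $C$. Neither $\sigma$ nor $\varepsilon$ has to be small. Put

$$k=\Big\lceil\frac{K}{\sigma\varepsilon}\Big\rceil,\qquad N=\binom{K+k-1}{k}.\tag{1}$$

Running times below omit a factor polynomial in the input length.

- We give an algorithm with running time $N$ for every discounted MDP (Theorem 5). It splits the budget into $k$ equal tokens, tries every placement, and spreads the spare budget evenly. Its output is robust to tie-breaking. Reserving part of the spare budget adds explicit tolerances for misperceived rewards and bounded rationality (Proposition 4).
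- Under ETH, the exponent $\log N$ is optimal up to a constant factor (Theorem 13). This holds along every efficiently computable parameter sequence with $K\ge2$ in which $\log N$ grows linearly and $\log K$ sublinearly. For example, the optimal exponent is $\Theta(K)$ for constant $\sigma$ and $\varepsilon$.
- When $\sigma\varepsilon\to0$, we determine the constant as well. A second algorithm runs in time $(\sigma\varepsilon)^{-(1+o(1))(K-1)/2}$ (Theorem 6). Under the Strong ETH (SETH), this exponent cannot be lowered by any constant factor, whether $K\ge2$ is fixed or growing (Theorem 14).
- The threshold for polynomial time is $\sigma\varepsilon=\Theta(K)$ under ETH (Corollary 15). With two decoys, approximation is NP-hard without spare budget, and exact optimization is NP-hard even when half of the budget is spare (Corollary 16).
- The form of the leader's payoff is essential. For a general leader reward, approximation is NP-hard with one decoy and any amount of spare budget (Proposition 17).

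Thus spare budget and accuracy are interchangeable: the bounds depend on them only through the product $\sigma\varepsilon$.

## 2 Related Work

**Reward design.** Zhang and Parkes (2008) gave a mixed-integer formulation of budgeted reward design. Ben-Porat et al. (2024) proved NP-hardness by a reduction from Knapsack, and gave approximation algorithms with a small budget violation for stochastic trees and deterministic finite-horizon processes. Their leader has an arbitrary reward and may modify every state-action pair. For decoys, Ma et al. (2023a) gave a local method, and Ma et al. (2023b) and Wu et al. (2024) gave MILPs. We know of no earlier approximation guarantee for the decoy problem on general MDPs.

**Robust solutions to Stackelberg games.** Tilting the follower's objective toward the leader's is a classical way to control tie-breaking (Molodtsov, 1976; Loridan and Morgan, 1996). In contract design, it converts approximate incentive compatibility into exact incentive compatibility (Dütting et al., 2021) and supports discretization (Zhu et al., 2023). Wu et al. (2024) use the same tilt in their existence proof. Proposition 4 is a quantitative form of this known idea. Gan et al. (2023) approximate robust Stackelberg equilibria of normal-form games by enumerating sparse strategies, following Lipton et al. (2003). Our first algorithm also enumerates, but its rounding argument is one-sided and yields a multiplicative guarantee.

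**Approximation of convex functions.** Our second algorithm places a grid in the coordinates of Minty (1962). This is the device behind the polyhedral approximations of Dudley (1974). Ai et al. (2026) recently used such a grid to obtain optimal regret in online contract design with a fixed number of outcomes.

**Hardness in low dimension.** Bilevel linear programming is NP-hard with one leader variable (Sugishita and Carvalho, 2025). Deciding whether a ReLU network takes a positive value is NP-hard with one input, and is W[1]-hard in the input dimension at constant depth (Froese et al., 2025). These are the closest precedents for our reductions. We also use the sawtooth construction of Telgarsky (2016) and the representation of ReLU networks as differences of convex functions (Zhang et al., 2018). The additional requirement here is quantitative. The gap must be as large as $\sigma\varepsilon/K$, relative to the probability of reaching the decoys, while the allocation encodes $\Omega(\log N)$ bits.

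## 3 Preliminaries

### 3.1 Reward design for MDPs

We use the model of Wu et al. (2024). The follower faces a finite MDP $(\mathcal S,\mathcal A,\mathcal T,r,\gamma,\rho)$ with rational data and $\gamma\in(0,1)$. His policies are represented by their occupancy measures, which form a polytope $\mathcal M=\{m\succeq0\mid Am=\rho\}$. For decoy states $s_1,\dots,s_K$, define

$$y(m)\in\mathbb R^K_{\ge0},\qquad y_i(m)=\sum_{a\in\mathcal A}m(s_i,a).$$

An *allocation* $x\in\mathbb R_{\ge0}^K$ adds $x_i$ to the reward at $s_i$, giving a reward function $r_2^x$. The follower receives

$$\langle r_2^x,m\rangle=\langle r,m\rangle+\langle x,y(m)\rangle,$$

and the leader receives $\|y(m)\|_1$.

Let $V(x)=\max_{m\in\mathcal M}\langle r_2^x,m\rangle$, and let $\mathsf{BR}(x)$ be the set of maximizers. A response $m$ is *$\delta$-optimal* at $x$ if $\langle r_2^x,m\rangle\ge V(x)-\delta$. The largest and smallest values of $\|y(m)\|_1$ on $\mathsf{BR}(x)$ are denoted by $\mathsf{OptiVal}(x)$ and $\mathsf{PessVal}(x)$. Each can be computed from two linear programs. The optimal payoff for a budget $C>0$ is

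$$v^\star(C)=\max\{\mathsf{OptiVal}(x)\mid x\succeq0,\ \|x\|_1\le C\}.$$

### 3.2 Approximate solutions

**Definition 1.** Let $\sigma\ge0$ and $\varepsilon>0$. An allocation $x$ is a *$(\sigma,\varepsilon)$-solution* if

$$\|x\|_1\le(1+\sigma)C\qquad\text{and}\qquad\mathsf{PessVal}(x)\ge\frac{v^\star(C)}{1+\varepsilon}.$$

It is a *weak* $(\sigma,\varepsilon)$-solution if these conditions hold with $\mathsf{OptiVal}$ in place of $\mathsf{PessVal}$.

The definition also applies to a leader with a hard budget $C'=(1+\sigma)C$. The existence condition of Wu et al. (2024) says that, for some $\sigma>0$,

$$v^\star(C)=v^\star\big((1+\sigma)C\big).\tag{2}$$

Under (2), a $(\sigma,\varepsilon)$-solution respects the hard budget and is nearly optimal for it. Our algorithms return solutions and do not need (2). Our lower bounds apply even to weak solutions on instances that satisfy (2).

### 3.3 Notation and hypotheses

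The all-ones vector is $\mathbf 1$, and $Z=\{z\succeq0\mid\|z\|_1=C\}$. The bit length of the input, including $\sigma$ and $\varepsilon$, is $|I|$. Algorithms are deterministic, and logarithms are to base 2 unless written $\ln$.

ETH states that for some $\alpha>0$, 3-SAT on $\nu$ variables has no $O(2^{\alpha\nu})$-time algorithm. SETH states that for every $\eta>0$ there is a clause width $w$ such that $w$-SAT has no $O(2^{(1-\eta)\nu})$-time algorithm (Impagliazzo and Paturi, 2001). Formulas are in conjunctive normal form, with $\nu$ variables and $c$ distinct nonempty clauses. No variable occurs twice in a clause.

## 4 Spare Budget Provides Robustness

A small example shows where the product $\sigma\varepsilon$ comes from.

**Example 2.** Let $K=2$, $C=1$, $z\in Z$, and $\lambda=1/(1+\varepsilon)$. The follower makes one decision. Action $0$ has reward $-\gamma/2$ and leads to a uniformly random decoy. Action $i\in\{1,2\}$ has reward $-\gamma\lambda z_i$ and leads to decoy $i$ with probability $\lambda$; otherwise the process ends. The process also ends after a decoy is visited.

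The leader prefers action $0$ by a factor $1+\varepsilon$. If $\|x\|_1=1+\sigma$, this action is optimal exactly when $\sigma/2\ge\lambda(x_i-z_i)$ for $i=1,2$, that is, when

$$|x_1-z_1-\sigma/2|\le\sigma\varepsilon/2.$$

Without spare budget, the leader must hit the point $z$ exactly. With it, she must hit an interval of length $\sigma\varepsilon$.

The general mechanism is that the decoy occupancy responds monotonically to the allocation.

**Lemma 3.** *If $m\in\mathsf{BR}(x)$ and $m'$ is $\delta$-optimal at $x'$, then*

$$\langle x'-x,y(m')\rangle\ge\langle x'-x,y(m)\rangle-\delta.$$

*Proof.* Add the inequalities $\langle r_2^{x'},m'-m\rangle\ge-\delta$ and $\langle r_2^x,m-m'\rangle\ge0$. ∎

**Proposition 4 (Robustness).** *Let $t>0$ and $\|\xi\|_\infty\le\zeta\le t$. For any allocation $x$, every $\delta$-optimal response $m'$ at $x+t\mathbf 1+\xi$ satisfies*

$$\|y(m')\|_1\ge\frac{(t-\zeta)\,\mathsf{OptiVal}(x)-\delta}{t+\zeta}.$$

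*In particular, $\mathsf{PessVal}(x+t\mathbf 1)\ge\mathsf{OptiVal}(x)$.*

*Proof.* Apply Lemma 3 with a response $m$ that attains $\mathsf{OptiVal}(x)$. Every entry of $t\mathbf 1+\xi$ lies in $[t-\zeta,t+\zeta]$, and $y(m),y(m')\succeq0$. ∎

The vector $\xi$ models an error in the perceived allocation. A follower who maximizes the entropy-regularized payoff at temperature $\tau$ is $\delta$-optimal with $\delta=\tau\ln|\mathcal A|/(1-\gamma)$, because his discounted policy entropy is at most $\ln|\mathcal A|/(1-\gamma)$.

Hence the leader can compute a weak $(\sigma/2,\varepsilon)$-solution and add $t=\sigma C/(2K)$ to every decoy. The result is protected against all three uncertainties considered by Wu et al. (2024). The tolerance does not involve the gap between the follower's best and second-best policies.

Proposition 4 also shows that some optimal allocation spends the whole budget. From now on, fix $x^\star\in Z$ and $m^\star\in\mathsf{BR}(x^\star)$ such that $y^\star=y(m^\star)$ satisfies $\|y^\star\|_1=v^\star:=v^\star(C)$.

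## 5 Computing a Robust Allocation

### 5.1 Allocating tokens

For an integer $k\ge1$, let $Z_k$ be the set of vectors in $Z$ whose entries are multiples of $C/k$. It has $\binom{K+k-1}{k}$ elements and does not depend on the MDP.

**Theorem 5.** *For every $\sigma>0$ and $k\ge1$, some $z\in Z_k$ satisfies*

$$\mathsf{PessVal}\Big(z+\frac{\sigma C}{K}\mathbf 1\Big)\ge\frac{v^\star}{1+K/(\sigma k)}.$$

*Consequently, with $k$ and $N$ as in (1), a $(\sigma,\varepsilon)$-solution can be computed in time $N\cdot|I|^{O(1)}$.*

*Proof.* Put $t=\sigma C/K$ and $\omega=C/k$. Let $f_i\in[0,1)$ be the fractional part of $x_i^\star/\omega$. The sum $h=\sum_if_i$ is an integer. Let $J$ index the $h$ largest entries of $y^\star$, and set

$$z_i=\omega\big(\lfloor x_i^\star/\omega\rfloor+\mathbb 1[i\in J]\big).$$

Then $z\in Z_k$ and $z-x^\star\preceq\omega\mathbf 1$. The indicator of $J$ maximizes $\langle\cdot,y^\star\rangle$ among vectors in $[0,1]^K$ with sum $h$. Therefore

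$$\langle z-x^\star,y^\star\rangle=\omega\Big(\sum_{i\in J}y_i^\star-\sum_if_iy_i^\star\Big)\ge0.$$

Let $x=z+t\mathbf 1$ and $m\in\mathsf{BR}(x)$. Lemma 3 gives

$$(\omega+t)\|y(m)\|_1\ge\langle x-x^\star,y(m)\rangle\ge\langle x-x^\star,y^\star\rangle\ge tv^\star.$$

Since $\omega/t=K/(\sigma k)$, the bound follows. The algorithm evaluates $\mathsf{PessVal}(z+t\mathbf 1)$ for all $z\in Z_k$ and returns the best allocation. ∎

Standard estimates of binomial coefficients give, for $K\ge2$,

$$\log N=\begin{cases}\Theta\big(K\log\frac{2}{\sigma\varepsilon}\big)&\text{if }\sigma\varepsilon\le1,\\[2pt]\Theta\big(\frac{K}{\sigma\varepsilon}\log(2\sigma\varepsilon)\big)&\text{if }1\le\sigma\varepsilon\le K.\end{cases}$$

### 5.2 Halving the exponent

When $\sigma\varepsilon$ is small, $N$ is roughly $(\sigma\varepsilon)^{-(K-1)}$. One can do better by discretizing a combination $z+\mu y$ of the allocation and the response, instead of the allocation alone.

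Let $t=\sigma C/(2K)$ and $j=\lceil2K/\sqrt{\sigma\varepsilon}\rceil$. For a nonempty $J\subseteq\{1,\dots,K\}$, let $Z_J$ be the set of vectors in $Z$ supported in $J$. Let $G_J$ be the set of nonnegative vectors supported in $J$ whose entries are multiples of $2C/j$ and sum to $2C$. The algorithm has three steps.

1. Apply Theorem 5 with one token to obtain a candidate $x^0$. Let $U_0=\mathsf{PessVal}(x^0)$. If $U_0=0$, return $x^0$.
2. For each $\mu\in\{2^{-i}C/U_0\mid1\le i\le\lceil\log k\rceil\}$, each $J$, and each $p\in G_J$, solve
$$\underset{z\in Z_J}{\text{minimize}}\quad\mu V(z+t\mathbf 1)+\tfrac12\|z-p\|_2^2.\tag{3}$$
Add $z+2t\mathbf 1$ to the candidates.
3. Return the candidate with the largest pessimistic value.

By linear programming duality, $V(x)=\min\{\langle\rho,\psi\rangle\mid A^T\psi\succeq r_2^x\}$. Thus (3) is a convex quadratic program in $(z,\psi)$, and it can be solved exactly in polynomial time (Kozlov et al., 1979).

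**Theorem 6.** *Let $K\ge2$ and $0<\sigma\varepsilon\le1$. The algorithm returns a $(\sigma,\varepsilon)$-solution and solves at most*

$$\lceil\log k\rceil\Big(\frac{66}{\sqrt{\sigma\varepsilon}}\Big)^{K-1}$$

*programs of the form (3).*

*Proof.* See Appendix A. ∎

## 6 Encoding Satisfiability in the Follower

The lower bounds hide the interval of Example 2 at a location that represents a satisfying assignment. The follower's MDP checks the assignment.

### 6.1 Signals

An MDP can take maxima through decisions and averages through random transitions. We describe these computations by circuits.

**Definition 7.** A *circuit* on inputs $x_1,\dots,x_K$ is an acyclic network with two kinds of gates. A *maximum gate* outputs the maximum of its children. An *average gate* outputs a rational convex combination of its children plus a rational constant.

A *signal* is the difference $F=g-h$ of two gates of a circuit. It *encodes a formula $\varphi$ with gap $\Delta>0$* if both of the following hold:

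- If $\varphi$ is satisfiable, then $F(x)\ge\Delta$ for some probability vector $x$.
- If $\varphi$ is unsatisfiable, then $F\le0$ on $\mathbb R^K$.

**Proposition 8.** *Suppose a signal $F$ on $K$ inputs encodes $\varphi$ with gap $\Delta$, and $4\sigma\varepsilon\le K\Delta$. For any fixed rational $\gamma\in(0,1)$, one can construct in polynomial time an instance with $K$ decoys and $C=1$ that satisfies (2). For every weak $(\sigma,\varepsilon)$-solution $x$ of this instance, $F(x)>0$ if and only if $\varphi$ is satisfiable.*

*Proof.* See Appendix B.1. ∎

### 6.2 Two encodings

With few decoys, we store many variables in the digits of each coordinate.

**Lemma 9.** *For every $K\ge2$, one can construct, in time polynomial in $K$, $\nu$, and $c$, a signal on $K$ inputs that encodes $\varphi$ with gap*

$$\Delta=\frac{4^{-\lceil\nu/(K-1)\rceil}}{2Kc\nu}.$$

*Proof.* See Appendix B.2. ∎

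The factor $1/(c\nu)$ is too costly when $K$ is large. In that case we divide the variables into $L$ blocks, represent the assignments of a block by well-separated points, and let the follower select the nearest point. Checking the clauses then costs only a factor depending on $L$.

**Lemma 10.** *Let $L\ge1$ and $Q=2^{\lceil\nu/L\rceil}$. Suppose we are given $Q$ rational probability vectors in $\mathbb R^D$ with pairwise squared Euclidean distance at least $s$. For any $K\ge LD$, one can construct a signal on $K$ inputs that encodes $\varphi$ with gap $s/(2L^2)$. The construction takes time polynomial in $K$, the size of $\varphi$, and the size of the given vectors.*

*Proof.* See Appendix B.3. ∎

The points are supplied by two greedy codes in the style of Gilbert (1952).

**Lemma 11.** *For integers $q\ge2$ and $u\ge1$, the following can be constructed in time polynomial in $q^u$:*

*(a) at least $(\sqrt q/2)^u$ probability vectors in $\mathbb R^{uq}$ with pairwise squared distance at least $1/u$;*

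*(b) at least $(q/5)^u$ probability vectors in $\mathbb R^{u+1}$ with pairwise squared distance at least $1/(uq^2)$.*

*Proof.* See Appendix B.4. ∎

## 7 Lower Bounds on the Running Time

### 7.1 Optimality of the exponents

A lower bound for one convenient choice of parameters would not exclude faster algorithms for other choices. We therefore let the parameters follow an arbitrary efficiently computable sequence.

**Definition 12.** A *regime* is a sequence $(K_n,\sigma_n,\varepsilon_n)$, with $K_n\ge2$ and positive rational $\sigma_n,\varepsilon_n$, whose $n$th term can be computed in time $2^{o(n)}$ with $K_n$ written in unary. An algorithm *solves the regime in time $f(n)$* if it returns a weak solution in time $f(n)\,|I|^{O(1)}$ on every instance that has the $n$th parameters and satisfies (2).

Let $N_n$ be the value of (1) for the $n$th parameters. All lower bounds in this section hold for every fixed rational $\gamma\in(0,1)$.

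**Theorem 13.** *Assume ETH. No regime with $N_n\ge2^n$ for all large $n$ can be solved in time $2^{o(n)}$. In particular, if also $\log N_n=O(n)$, the regime can be solved in time $N_n$ but not in time $N_n^{o(1)}$.*

*Proof.* See Appendix C.1. ∎

**Theorem 14.** *Assume SETH. Consider a regime in which $\sigma_n\varepsilon_n\to0$ and*

$$T_n:=(\sigma_n\varepsilon_n)^{-(K_n-1)/2}=2^{(1+o(1))n}.$$

*It can be solved in time $T_n^{1+o(1)}$, but not in time $T_n^{1-\eta}$ for any constant $\eta>0$.*

*Proof.* See Appendix C.2. ∎

For instance, fix $K\ge2$ and $\sigma>0$. Up to a polynomial factor, the optimal running time under SETH is then $\varepsilon^{-(K-1)/2\pm o(1)}$. With $\varepsilon$ fixed instead, it is $\sigma^{-(K-1)/2\pm o(1)}$.

For fixed $K$, the hard MDPs have size polynomial in $\log(1/(\sigma\varepsilon))$. For growing $K$, their size is $2^{\alpha n}$ for an arbitrarily small constant $\alpha>0$, which may be superpolynomial in $K$.

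### 7.2 Polynomial-time approximation

**Corollary 15.** *Let $\sigma$ and $\varepsilon$ be positive rational functions of $K$ that are computable in time polynomial in $K$.*

*(a) If $\sigma\varepsilon=\Omega(K)$, a $(\sigma,\varepsilon)$-solution can be computed in polynomial time.*

*(b) If $\sigma\varepsilon=o(K)$, even a weak solution cannot be computed in polynomial time, unless ETH fails.*

*(c) If $\sigma\varepsilon\le K^{1-\eta}$ for a constant $\eta>0$, computing a weak solution is NP-hard.*

*Proof.* In (a), $k$ is bounded and $N\le K^k$.

In (b), $k\to\infty$ with $K$. Let $K_n$ be the least $K\ge2$ for which $N\ge2^n$. For each fixed $i$, we have $N\ge(K/i)^i$ for all large $K$, so $K_n=2^{o(n)}$. This defines a regime, and Theorem 13 applies.

For (c), use Lemma 10 with $L=\nu$ and the two points $(1,0)$ and $(0,1)$. The gap is $1/\nu^2$. The choice $K=(2\nu)^{\lceil2/\eta\rceil}$ gives $4\sigma\varepsilon\le K/\nu^2$, so Proposition 8 applies. ∎

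With one decoy, spending the whole budget is optimal by Proposition 4. A second decoy changes the situation.

**Corollary 16.** *Let $K=2$.*

*(a) For every fixed rational $\varepsilon>0$, computing a weak $(0,\varepsilon)$-solution is NP-hard.*

*(b) Computing an exactly optimal allocation is NP-hard, even when half of the budget is known to suffice for the optimal payoff. In particular, it is NP-hard to compute an optimal interior-point allocation.*

*Proof.* Combine Lemma 9 with Proposition 8. For (a), take $\sigma=0$. For (b), take $\sigma=1$ and $\varepsilon=\Delta/2$. Then $v^\star(1)=v^\star(2)$, and an optimal allocation for budget $2$ is a weak $(\sigma,\varepsilon)$-solution. ∎

## 8 General Leader Rewards

Both algorithms use the fact that adding the same amount to every decoy adds a multiple of the leader's payoff to the follower's payoff. Without this alignment, spare budget does not help. The next result is an MDP counterpart of the one-variable hardness results cited in Section 2.

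**Proposition 17.** *Let the leader's payoff be $\langle r_1,m\rangle$ for an arbitrary $r_1:\mathcal S\times\mathcal A\to[0,1]$, and let $K=1$. It is NP-hard to distinguish the following cases:*

- *Some allocation $x\le2$ gives the leader payoff $1$ under every best response.*
- *Every allocation, of any size, gives her payoff $0$ under every best response.*

*Proof.* See Appendix C.3. ∎

## 9 Conclusions

For decoy allocation on general discounted MDPs, the cost of computing a robust, nearly optimal design is governed by the number of decoys and the product of spare budget and accuracy. Enumerating token placements has the optimal exponent up to a constant factor under ETH. When the product tends to zero, a grid of convex programs attains the optimal constant under SETH.

These are worst-case statements, and we have not compared the algorithms with MILP solvers numerically. Two questions remain open. One is the constant in the exponent when $\sigma\varepsilon$ does not tend to zero. The other is whether the bounds for growing $K$ persist for MDPs whose size is polynomial in $K$ and $\log k$.

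## A Proof of Theorem 6

Every candidate spends $(1+\sigma)C$. Since $1+j/(K-1)\le6/\sqrt{\sigma\varepsilon}$, the number of pairs $(J,p)$ is at most

$$2^K\binom{K-1+j}{K-1}\le\Big(4e\Big(1+\frac j{K-1}\Big)\Big)^{K-1}\le\Big(\frac{66}{\sqrt{\sigma\varepsilon}}\Big)^{K-1}.$$

Let $U=v^\star/(1+\varepsilon)$. It remains to find a candidate whose pessimistic value is at least $U$.

*Step 1: The scale.* Theorem 5 gives $v^\star\le(1+K/\sigma)U_0$. If $U_0\ge U$, which includes the case $U_0=0$, we are done. Otherwise,

$$U_0<U\le\frac{1+K/\sigma}{1+\varepsilon}\,U_0\le kU_0.$$

Hence one of the values of $\mu$ tried by the algorithm satisfies $C/2\le\mu U\le C$. Fix this value.

*Step 2: A saddle point.* Let $\mathcal M_U=\{m\in\mathcal M\mid\|y(m)\|_1\le U\}$. If this polytope is empty, every candidate succeeds. Otherwise, define

$$\Phi(z,m)=\langle r_2^{z+t\mathbf 1},m^\star-m\rangle,$$

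which is affine in each argument. Since $m^\star\in\mathsf{BR}(x^\star)$, we have $\Phi(x^\star,m)\ge t(v^\star-U)=t\varepsilon U$ for all $m\in\mathcal M_U$. By the minimax theorem, there are $z^\circ\in Z$ and $m^\circ\in\mathcal M_U$ such that

$$\Phi(z,m^\circ)\le\Phi(z^\circ,m^\circ)\le\Phi(z^\circ,m)\quad\text{for all }z\in Z,\ m\in\mathcal M_U,$$

and $\Phi(z^\circ,m^\circ)\ge t\varepsilon U$.

Let $J$ be the support of $z^\circ$. The affine function $\Phi(\cdot,m^\circ)$ is maximized at a relative interior point of $Z_J$, so it is constant on $Z_J$.

*Step 3: A grid point.* Let $y^\circ=y(m^\circ)$. Define $p^\circ_i=z^\circ_i+\mu y^\circ_i+s$ for $i\in J$ and $p_i^\circ=0$ otherwise, with $s\ge0$ chosen so that $\|p^\circ\|_1=2C$. This is possible because $\mu\|y^\circ\|_1\le C$. Rounding the entries up or down while preserving their sum gives $p\in G_J$ with $\|p-p^\circ\|_\infty<2C/j$. Therefore

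$$\|p-p^\circ\|_2^2<\frac{4KC^2}{j^2}\le\frac{\sigma\varepsilon C^2}{K}.$$

Let $z$ solve (3) for $(\mu,J,p)$, and put $d=z-z^\circ$. The subdifferential of $V$ at $x$ is $\{y(m)\mid m\in\mathsf{BR}(x)\}$. Optimality of $z$ thus provides $m\in\mathsf{BR}(z+t\mathbf 1)$ such that $y=y(m)$ satisfies

$$\langle\mu y+z-p,d\rangle\le0.$$

The vector $d$ is supported in $J$ and its entries sum to zero, so $\langle\mu y^\circ+z^\circ-p^\circ,d\rangle=0$. Subtracting gives

$$\mu\langle y-y^\circ,d\rangle\le\langle p-p^\circ,d\rangle-\|d\|_2^2\le\frac{\|p-p^\circ\|_2^2}{4}<\frac{\sigma\varepsilon C^2}{4K}.\tag{4}$$

*Step 4: The response is favorable.* Suppose $m\in\mathcal M_U$. Expanding the definition of $\Phi$ gives

$$\langle y-y^\circ,d\rangle=\Phi(z,m^\circ)-\Phi(z,m)+\big[\Phi(z^\circ,m)-\Phi(z^\circ,m^\circ)\big].$$

By Step 2, the first term is at least $t\varepsilon U$ and the bracket is nonnegative. Moreover, $\Phi(z,m)\le0$ because $m$ is a best response. Hence

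$$\mu\langle y-y^\circ,d\rangle\ge\mu t\varepsilon U\ge\frac{\sigma\varepsilon C^2}{4K},$$

which contradicts (4). Therefore $\mathsf{OptiVal}(z+t\mathbf 1)>U$, and Proposition 4 gives $\mathsf{PessVal}(z+2t\mathbf 1)>U$. ∎

## B Proofs on the encodings

### B.1 Proof of Proposition 8

Write $F=g-h$, and add a gate $\bar x=\frac1K\sum_ix_i$. Insert identity gates so that the circuit is layered: inputs have height $0$, the children of a gate of height $\ell$ have height $\ell-1$, and $g,h,\bar x$ have a common height $H$.

Create an absorbing sink with reward zero, and one state for each input and gate.

- Input $i$ is decoy $s_i$. It has base reward zero and moves to the sink.
- A maximum gate has one action for each child. The action has reward zero and moves to that child.
- An average gate of height $\ell$ with constant $\theta$ has one action. The action has reward $\gamma^\ell\theta$ and moves to the children with the gate's weights as probabilities.

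Duplicate actions as needed to obtain a common action set. By induction, the follower's optimal value at a gate of height $\ell$ is $\gamma^\ell$ times the output of the gate.

Let $\lambda=1/(1+2\varepsilon)$ and $\theta_0=2\varepsilon/K+3\Delta/4$. Add an initial state with two actions.

- Action *good* has reward $-\gamma^{H+1}\lambda\theta_0$. It moves to $g$ with probability $\lambda$ and to $\bar x$ otherwise.
- Action *bad* has reward zero. It moves to $h$ with probability $\lambda$ and to the sink otherwise.

Regardless of later choices, the leader receives $\gamma^{H+1}$ after *good* and $\lambda\gamma^{H+1}$ after *bad*. Since $(1-\lambda)/\lambda=2\varepsilon$, the follower's advantage from *good* is $\lambda\gamma^{H+1}$ times

$$G(x)=F(x)+\frac{2\varepsilon}K(\|x\|_1-1)-\frac{3\Delta}4.$$

The assumption $4\sigma\varepsilon\le K\Delta$ implies $G(x)\le F(x)-\Delta/4$ whenever $\|x\|_1\le1+\sigma$.

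If $\varphi$ is unsatisfiable, then $F\le0$, and $G<0$ on all these allocations. Thus $v^\star(1)=v^\star(1+\sigma)=\lambda\gamma^{H+1}$.

If $\varphi$ is satisfiable, some probability vector has $G\ge\Delta/4$. Thus $v^\star(1)=v^\star(1+\sigma)=\gamma^{H+1}$. A weak solution $x$ then has

$$\mathsf{OptiVal}(x)\ge\frac{\gamma^{H+1}}{1+\varepsilon}>\lambda\gamma^{H+1}.$$

Some best response therefore plays *good* with positive probability. It follows that $G(x)\ge0$ and $F(x)\ge\Delta/4>0$. ∎

### B.2 Proof of Lemma 9

Signals are closed under negation and under addition of a constant. For signals $F=g-h$ and $F_i=g_i-h_i$, the identities

$$\frac{|F|}2=\max\{g,h\}-\frac{g+h}2,$$

$$\frac1R\max_{i\le R}F_i=\max_{i\le R}\frac{g_i+\sum_{i'\ne i}h_{i'}}R-\frac{\sum_ih_i}R$$

give two further operations, using $O(1)$ and $O(R)$ new gates respectively. Negation also gives $\frac1R\min_{i\le R}F_i$.

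Let $a=1/(2K)$ and $b=\lceil\nu/(K-1)\rceil$. For $1\le i<K$, define the signals

$$u_{i,0}=x_i-x_K,\qquad u_{i,\ell+1}=\frac{|u_{i,\ell}|}2-\frac a{4^{\ell+1}}.$$

Assign to each variable a different signal $u_{i,\ell}$ with $0\le\ell<b$. Assign to its negation the signal $-u_{i,\ell}$. Repeat literals so that every clause has exactly $\nu$ of them, and set

$$F=\frac1{c\nu}\min_{\text{clauses }\Gamma}\ \max_{\text{literals in }\Gamma}(\text{signal of the literal}).$$

This is a signal of polynomial size. If $F(x)>0$, then setting a variable to true exactly when its signal is positive satisfies $\varphi$.

Conversely, take a satisfying assignment. It prescribes signs $e_{i,\ell}\in\{\pm1\}$, with unused signs chosen arbitrarily. Define

$$w_{i,b}=0,\qquad w_{i,\ell}=e_{i,\ell}\,\frac{1+w_{i,\ell+1}}2.$$

Backward induction shows that, for $\ell<b$, the number $w_{i,\ell}$ has sign $e_{i,\ell}$ and

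$$2^{-(b-\ell)}\le|w_{i,\ell}|\le1-2^{-(b-\ell)}.$$

Put $x_K=(1-a\sum_{i<K}w_{i,0})/K$ and $x_i=x_K+aw_{i,0}$ for $i<K$. Since $x_K\ge a$, this is a probability vector. The relation $w_{i,\ell+1}=2|w_{i,\ell}|-1$ gives $u_{i,\ell}(x)=a4^{-\ell}w_{i,\ell}$ by forward induction. Every true literal therefore has a signal of at least $a4^{-b}$, and $F(x)\ge a4^{-b}/(c\nu)$. ∎

### B.3 Proof of Lemma 10

Add unused variables so that the variables form $L$ blocks of size $\lceil\nu/L\rceil$. Index the given points as $p_a$, where $a$ ranges over the assignments of one block. Give block $i$ its own set of $D$ coordinates $x^i$, and define the average gates

$$f_{i,a}(x)=\langle p_a,x^i\rangle-\frac{\|p_a\|_2^2}{2L}.$$

For a clause $\Gamma$, let $E_i(\Gamma)$ be the set of assignments of block $i$ that make no literal of $\Gamma$ true. This set is nonempty. Define

$$g=\frac1L\sum_{i=1}^L\max_af_{i,a},\qquad h=\max_\Gamma\frac1L\sum_{i=1}^L\max_{a\in E_i(\Gamma)}f_{i,a},\qquad F=g-h.$$

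Suppose $\varphi$ is unsatisfiable. For any $x$, choose a maximizer $a_i$ of $f_{i,a}(x)$ in each block. The assignment $(a_1,\dots,a_L)$ violates some clause $\Gamma$, so $a_i\in E_i(\Gamma)$ for all $i$. Hence $h(x)\ge g(x)$.

Suppose instead that $(a_1,\dots,a_L)$ satisfies $\varphi$. Set $x^i=p_{a_i}/L$ and set all remaining coordinates to zero. Then $x$ is a probability vector, and for $a\ne a_i$,

$$f_{i,a_i}(x)-f_{i,a}(x)=\frac{\|p_{a_i}-p_a\|_2^2}{2L}\ge\frac s{2L}.$$

For every clause $\Gamma$, some block has $a_i\notin E_i(\Gamma)$. Thus $F(x)\ge s/(2L^2)$. ∎

### B.4 Proof of Lemma 11

In both parts, repeatedly select a word from $\{0,\dots,q-1\}^u$ and discard all words close to it.

For (a), call two words close if they differ in fewer than $u/2$ positions. Each selection discards at most $2^uq^{u/2}$ words. Represent a word $w$ by the vector with entry $1/u$ at each coordinate $(i,w_i)$ and zero elsewhere. Two selected words have squared distance at least $(u/2)(2/u^2)=1/u$.

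For (b), call two words close if their squared Euclidean distance is less than $u$. Each selection discards at most

$$\sum_{v\in\mathbb Z^u}e^{u-\|v\|_2^2}=\Big(e\sum_{i\in\mathbb Z}e^{-i^2}\Big)^u<5^u$$

words. Represent $w$ by $w/(uq)$, followed by one coordinate that brings the sum to $1$. Two selected words have squared distance at least $u/(uq)^2=1/(uq^2)$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 13

Suppose an algorithm solves the regime in time $2^{o(n)}|I|^d$. Fix an integer $L$, and put $B=2^{14}L^2$. Given a 3-CNF formula with $\nu$ variables, take the parameters $(K,\sigma,\varepsilon)$ of index $n=16B\nu$. We may assume that $\nu$ is large.

Since $2^n\le N\le K^k$ and $\log K=o(n)$, we have $k\ge B$. In particular, $K/(\sigma\varepsilon)>k-1\ge k/2$. Proposition 8 therefore applies to any signal with gap at least $8/k$. We construct one in each of two cases.

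*Case 1: $K<B$.* From $N\le(k+1)^{K-1}$ we obtain $k+1\ge2^{16B\nu/(K-1)}$. Lemma 9 gives a gap of at least $2^{-2\nu/(K-1)}/(8Kc\nu)$. Since $K<B$ and $c=O(\nu^3)$, this exceeds $8/k$ for large $\nu$.

*Case 2: $K\ge B$.* Set

$$\kappa=\min\{K,k\},\qquad R=\frac{\max\{K,k\}}\kappa,\qquad u=\Big\lfloor\frac\kappa B\Big\rfloor,\qquad q=\lceil25\sqrt R\rceil\le26\sqrt R.$$

Since $u\ge\kappa/(2B)$,

$$2^{16B\nu}\le N\le\binom{K+k}{\kappa}\le(2eR)^\kappa\le q^{2\kappa}\le q^{4Bu}.$$

Thus $q^u\ge Q^4$, where $Q=2^{\lceil\nu/L\rceil}$.

We now decrease the parameters to keep the construction fast. If $q\ge Q^4$, replace $(q,u)$ by $(Q^4,1)$. Otherwise, replace $u$ by the least integer with $q^u\ge Q^4$. Afterwards,

$$25\le q\le26\sqrt R,\qquad u\le\kappa/B,\qquad Q^4\le q^u\le Q^8.$$

Because $q\ge25$, each part of Lemma 11 gives at least $q^{u/4}\ge Q$ points, in time $Q^{O(1)}$.

If $k\le K$, use part (a) in Lemma 10. The number of coordinates needed is $Luq\le26L\sqrt{kK}/B\le K$. The gap is

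$$\frac1{2L^2u}\ge\frac B{2L^2k}\ge\frac8k.$$

If $k>K$, use part (b). The number of coordinates needed is $L(u+1)\le2LK/B\le K$. Since $KR=k$, the gap is

$$\frac1{2L^2uq^2}\ge\frac B{1352\,L^2KR}\ge\frac8k.$$

In all cases, the instance from Proposition 8 is constructed in time $2^{O(\nu/L)+o(\nu)}$, with an absolute constant in the $O(\cdot)$. Running the algorithm and evaluating $F$ on its output decides the formula in time $2^{O(d\nu/L)+o(\nu)}$. Since $L$ is arbitrary, ETH fails.

The upper bound in the theorem is Theorem 5. ∎

### C.2 Proof of Theorem 14

The upper bound follows from Theorem 6, because $66^{K_n-1}=T_n^{o(1)}$ and $\log k$ is polynomial in $|I|$.

For the lower bound, suppose an algorithm runs in time $T_n^{1-\eta}|I|^d$ with $0<\eta<1$. Fix an integer $L$. Given a formula with $\nu$ variables and any fixed clause width, take the parameters of index $n=\lceil\nu/(1-\eta/2)\rceil$. The number $c$ of clauses is polynomial in $\nu$, and we may assume that $\nu$ is large. We construct a signal with $K\Delta\ge4\sigma\varepsilon$.

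*Case 1: $K\le8L/\eta$.* Lemma 9 gives

$$K\Delta\ge\frac{2^{-2\nu/(K-1)}}{8c\nu},\qquad\text{whereas}\qquad\sigma\varepsilon=2^{-(2+o(1))n/(K-1)}.$$

The required inequality holds because $n-\nu\ge\eta n/2$ and $K$ is bounded.

*Case 2: $K>8L/\eta$.* Set

$$u=\lfloor K/L\rfloor-1\ge(1-\eta/4)K/L,\qquad q=\lfloor(8L\sigma\varepsilon)^{-1/2}\rfloor.$$

Since $\sigma\varepsilon\to0$,

$$u\log\frac q5\ge\big(1-\eta/4-o(1)\big)\frac{\log T_n}L\ge\Big\lceil\frac\nu L\Big\rceil.$$

Lemma 11(b) therefore supplies enough points for Lemma 10. It takes time $2^{O(n/L)}$, because $q^u\le T_n^{2/L}$. The number of coordinates needed is $L(u+1)\le K$, and

$$K\Delta=\frac K{2L^2uq^2}\ge\frac1{2Lq^2}\ge4\sigma\varepsilon.$$

In both cases, apply Proposition 8. Since $1-\eta\le(1-\eta/2)^2$, the formula is decided in time

$$2^{(1-\eta/2+O(d/L)+o(1))\nu}.$$

Choose $L$, depending only on $d$ and $\eta$, so that this is $O(2^{(1-\eta/4)\nu})$. The same exponent then works for every clause width, which contradicts SETH. ∎

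### C.3 Proof of Proposition 17

Take the signal $F=g-h$ of Lemma 9 with two inputs. Adding a constant to both inputs adds that constant to every gate, so $F$ depends only on $x_1-x_2$.

Build the gate states as in Appendix B.1, but make the second input an ordinary state with reward $1$. At the initial state, one action has reward $-\gamma^{H+1}\Delta/2$ and moves to $g$. All other actions have reward zero and move to $h$. Let $r_1$ equal $1$ on the first of these actions and $0$ everywhere else.

The follower's advantage from the first action is $\gamma^{H+1}(F(x_1,1)-\Delta/2)$. If $\varphi$ is unsatisfiable, this is negative for every $x_1$. If $\varphi$ is satisfiable, choose a probability vector $z$ with $F(z)\ge\Delta$. The advantage is then positive at $x_1=1+z_1-z_2\in[0,2]$. ∎
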